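# Importance Sampling Can Drive Block-Randomized SGD Away from a CP Minimizer in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-randomized stochastic gradient methods for the CP decomposition can draw fibers according to the leverage scores or squared row norms of the current factor matrices. The sampling distribution then fluctuates together with the iterate. We ask how long such a method stays near a nondegenerate minimizer. For uniform sampling with step size $\alpha$, the mean time is at least exponential in $1/\alpha$. We prove that importance sampling makes it polynomial when a factor matrix has a zero row whose slice carries noise. If the zero rows lie in one mode, the time until the loss rises by $\epsilon$ is asymptotically exponentially distributed with mean $\Lambda^{-1}\epsilon^{1+R/2}\alpha^{-2-R/2}$. Here $R$ is the target rank, and we identify $\Lambda$. The central limit theorem also fails: the rescaled error converges to a law with tail index $R+2$. With zero rows in two modes, the time is generically of order $\alpha^{-2}$. Under a nonnegativity constraint it has that order on an open set of tensors. A small admixture of uniform sampling removes these effects and strictly lowers the mean loss of the limit law.

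## 1 Introduction

A rank-$R$ *CP decomposition* approximates a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ by minimizing

$$
f(\theta)=\tfrac12\big|\mathcal X-[\![\theta]\!]\big|^2,\qquad [\![\theta]\!]=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)} \tag{1}
$$

over the factor matrices $\theta=(A^{(1)},\dots,A^{(N)})$, where $a^{(n)}_r$ is the $r$-th column of $A^{(n)}$. In each $A^{(n)}$ this is a least squares problem. Its coefficient matrix $Z^{(n)}$ is the Khatri-Rao product of the other factors.

For large tensors it is common to sample rows of $Z^{(n)}$, that is, fibers of $\mathcal X$. Battaglino et al. [1] sampled them uniformly within alternating least squares. Cheng et al. [2] and Larsen and Kolda [3] used products of the leverage scores of the factors, and Bharadwaj et al. [4] later sampled from the exact scores. Fu et al. [5] combined uniform sampling with block-randomized stochastic gradient descent (SGD). Yu and Li [6] added importance sampling to that scheme and called the result `BrawsCPD`. Their analysis rests on the mean and variance of the stochastic gradient.

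The probabilities in `BrawsCPD` are computed from the unknowns themselves, and this suggests our question. *Does the feedback from the iterate to the sampling distribution change the stability of a minimizer?*

General theory points to a negative answer. Near a nondegenerate minimizer, the rescaled error of SGD is asymptotically Gaussian [7], also under sufficiently regular importance sampling [8, 9]. With light-tailed noise, transitions between minima take exponential time [10]. Polynomial exit times are known when heavy-tailed noise is assumed [11, 12]. Multiplicative noise can create heavy tails, but their index depends on the step size [13, 14]. Non-Gaussian small-step limits occur at flat minima [15]. The closest precedent we know is the penalized two-armed bandit of Lamberton and Pagès [16]. There too a sampling probability vanishes at the target, and the rescaled error converges to the invariant law of a jump process. Their increments are bounded, because no inverse weights are used.

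We show that the answer is positive, although the objective is a smooth finite sum, the minimizer is nondegenerate and the gradient variance is bounded. Informally, a row that vanishes at the minimizer fluctuates at scale $\sqrt\alpha$, so it has size $\alpha$ for a fraction $\alpha^{R/2}$ of the time. It is then drawn with probability of order $\alpha^2$, and its importance weight produces a step of order one. Table 1 lists what we prove.

**Table 1.** Mean time for the loss to rise by a small fixed amount.

| Situation | Mean time | Result |
|---|---|---|
| Uniform or mixed sampling, or no zero row | at least $\exp(c/\alpha)$ | Theorem 8(ii) |
| Zero rows in one mode | $\asymp\alpha^{-2-R/2}$ | Theorem 7 |
| A nonzero fiber uses exactly two zero rows | $\asymp\alpha^{-2}$ | Theorem 8(i) |
| Nonnegative factors with a zero row | $\asymp\alpha^{-2}$ | Theorem 9 |

As in [11, 12], the exit is caused by one large step. Here, however, the rate of large steps is not given in advance. It depends on the law of the iterate far below the scale of weak convergence, and that law depends in turn on the large steps. The main work is a local limit theorem that breaks this circle. The test functions we use for it follow the regularity theory of invariant measures [17].

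Section 2 fixes the algorithm, and Section 3 introduces the setting and a limit process. Section 4 contains the theorems and their proofs. Examples are given in Section 5, and Section 6 concludes.

## 2 Preliminaries

Throughout, $N\ge3$, $|\cdot|$ is the Euclidean or Frobenius norm, and $\circledast$ is the Hadamard product. We write $\pi F$ or $\pi(F)$ for $\int F\,d\pi$. The constants $c,C>0$ may depend on the data, the batch size and any fixed test function or exponent. They do not depend on $\alpha$ or $\epsilon$.

A *fiber* $j$ consists of a mode $n$ and indices $(i_k)_{k\ne n}$. We say that it *uses* the rows $A^{(k)}(i_k,:)$, $k\neq n$. Let $z_j\in\mathbb R^R$ be their Hadamard product, and let $x_j\in\mathbb R^{I_n}$ hold the corresponding entries of $\mathcal X$. Let $g_j(\theta)$ have $n$-th block $(A^{(n)}z_j-x_j)z_j^\intercal$ and all other blocks zero. Summing over the fibers of all modes gives $\sum_jg_j=\nabla f$.

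The two sampling strategies of [6] are

$$
p_j=\prod_{k\ne n}\frac{|A^{(k)}(i_k,:)|^2}{|A^{(k)}|^2}\qquad\text{and}\qquad p_j=\prod_{k\ne n}\frac{\operatorname{lev}_{i_k}(A^{(k)})}{R},
$$

where $\operatorname{lev}_i(A)=A(i,:)(A^\intercal A)^{-1}A(i,:)^\intercal$. We also allow their exact versions $|z_j|^2/|Z^{(n)}|^2$ and $\operatorname{lev}_j(Z^{(n)})/R$. Near a point whose factors have full column rank, all four satisfy

$$
c|z_j|^2\le p_j\le C\prod_{k\ne n}|A^{(k)}(i_k,:)|^2. \tag{2}
$$

One iteration draws a mode uniformly, draws $b$ independent fibers $j_1,\dots,j_b$ of that mode from $p(\theta_t)$, and sets

$$
\theta_{t+1}=\mathcal B(\theta_t-\alpha_tG),\qquad G=\frac1b\sum_{l=1}^b\frac{g_{j_l}(\theta_t)}{p_{j_l}(\theta_t)}. \tag{3}
$$

The map $\mathcal B$ rescales the $N$ vectors of each nonzero rank-one term to equal length without changing the term. We call the resulting point *balanced*. Rescaling after every iteration is suggested in [6]. By (2),

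$$
\mathbb EG=\nabla f/N,\qquad \mathbb E|G|^2\le C. \tag{4}
$$

We need three standard facts. In the first two, $\mathcal L:C_c^\infty(\mathbb R^d)\to C_0(\mathbb R^d)$ is linear, satisfies the positive maximum principle and has a well-posed martingale problem.

* **(F1)** A probability measure $\pi$ with $\pi(\mathcal LF)=0$ for all $F\in C_c^\infty$ is invariant [18, Theorem 4.9.17].
* **(F2)** Consider Markov chains with time steps tending to zero, convergent initial laws and compact containment on bounded time intervals. If their discrete generators converge uniformly to $\mathcal LF$ for each $F\in C_c^\infty$, they converge in Skorokhod space to the process generated by $\mathcal L$ [18, Sections 3.9 and 4.8].
* **(F3)** Suppose a Markov kernel $K$ satisfies $KV\le\varrho V+C$ with $V\ge0$ and $\varrho<1$. Suppose that on each sublevel set of $V$ the measures $K(u,\cdot)$ dominate a common nonzero measure. Then $K$ has a unique invariant law $\mu$, $\mu V<\infty$, and $\|K^n(u,\cdot)-\mu\|_{\rm TV}\le C(1+V(u))\exp(-cn)$ [19].

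## 3 Null Rows and the Limit Process

### 3.1 Setting

Fix a balanced point $\theta_*$. Let $\mathcal K$ be the tangent space at $\theta_*$ to its rescalings, let $\mathcal V=\mathcal K^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The gradients of the functions $|a_r^{(n)}|^2-|a_r^{(k)}|^2$ at $\theta_*$ span $\mathcal K$. Hence $\mathcal V$ is the tangent space to the balanced points.

**Definition 1.** A row is *null* if it vanishes at $\theta_*$. A fiber is *ordinary* if it uses no null row. It is *simple* if it uses exactly one, which we denote by $i(j)$.

**Assumption 1.**

* (a) The factors of $\theta_*$ have full column rank, $\nabla f(\theta_*)=0$, and $\nabla^2f(\theta_*)$ is positive definite on $\mathcal V$.
* (b) The rows of $\theta_*$ that are not null have no zero entries.
* (c) The vectors $\Pi g_j(\theta_*)$ span $\mathcal V$.

This assumption is in force except in Section 4.4. Section 5 shows that it is generic for a given pattern of null rows when the residual is small and the dimensions are suitable. By (c), the slice of each null row contains a nonzero entry with no other null index. So each null row is used by a simple fiber with $x_j\ne0$.

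The rows need not vanish exactly. For a constant step size $\alpha$, we run (3) on $\mathcal X+\sqrt\alpha\,\mathcal Y$, where $\mathcal Y$ is any fixed tensor, possibly zero. The implicit function theorem gives a balanced local minimizer $\theta_*+\sqrt\alpha\,h+O(\alpha)$ with $h\in\mathcal V$. We start the iteration at this minimizer and write $f$ for the perturbed loss and $f_*$ for its value there. The *exit time* is

$$
\tau=\tau_\epsilon=\min\{t:\ f(\theta_t)-f_*\ge\epsilon\},\qquad \alpha\le\epsilon\le\epsilon_0,
$$

where $\epsilon_0$ is a small constant. Let $\mathcal U_\epsilon$ be the set of balanced points in a fixed small ball about $\theta_*$ at which $f-f_*<\epsilon$.

Let $\mathcal N(\theta)$ be the positive rescaling of $\theta$ whose columns in modes $2,\dots,N$ have the same lengths as those of $\theta_*$. Put $\Psi(\theta)=\Pi(\mathcal N(\theta)-\theta_*)$. This map is smooth near $\theta_*$, is invariant under rescaling, and has derivative $\Pi$ at $\theta_*$. At balanced points it equals $\theta-\theta_*+O(|\theta-\theta_*|^2)$. We use the variables

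$$
u=\Psi(\theta)/\sqrt\alpha,\qquad e=(f(\theta)-f_*)/\alpha,\qquad y=\epsilon/\alpha .
$$

For a null row $i$, let $v_i\in\mathbb R^R$ be that row of $u$. Elements of $\mathcal K$ vanish on null rows. Hence $\sqrt\alpha\,v_i$ is row $i$ of $\theta$ up to entrywise factors $1+O(|\theta-\theta_*|)$. When all null rows lie in one mode, we label that mode $N$. Then $v_i$ depends only on the normalized columns of $A^{(N)}$.

By Assumption 1(a), on $\mathcal U_\epsilon$ we have

$$
1+e\asymp1+|u|^2,\qquad|\nabla f|^2\asymp\alpha e. \tag{5}
$$

### 3.2 The limit process

The following objects are evaluated at $\theta_*$ for the unperturbed tensor:

$$
H=\frac{\nabla^2f}{N},\qquad Q(u)=\tfrac12\langle u,\nabla^2f\,u\rangle,\qquad \Sigma=\frac1{Nb}\sum_{j\ \rm ordinary}\frac{\Pi g_j(\Pi g_j)^\intercal}{p_j}.
$$

The Hessian vanishes on $\mathcal K$, and $H$ and $\Sigma$ are positive definite on $\mathcal V$.

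Let $j$ be a simple fiber, and let $a$ be the current value of row $i(j)$. For each of the four strategies, $p_j=a^\intercal M_j(\theta)a$ with $M_j(\theta)$ smooth and $M_j=M_j(\theta_*)$ positive definite. Let $w_j$ be the Hadamard product of the other rows of $\theta_*$ that $j$ uses. Define

$$
\lambda_j(v)=\frac bN\,v^\intercal M_jv,\qquad \hat\xi_j(v)=\frac{x_j(v\circledast w_j)^\intercal}{b\,v^\intercal M_jv},\qquad \xi_j=\Pi\hat\xi_j, \tag{6}
$$

where $\hat\xi_j$ is placed in the block of the mode of $j$. Since $\Pi$ is injective on each block, $|\xi_j(v)|\asymp|x_j|/|v|$. Also $\lambda_j\xi_j$ is linear in $v$, and $\lambda_j|\xi_j|^2\le C$.

The limit process lives on $\mathcal V$ and has generator

$$
\mathcal LF=-\langle H(u-h),\nabla F\rangle+\tfrac12\operatorname{tr}(\Sigma\nabla^2F)+\sum_{j\ \rm simple}\lambda_j\big[F(u+\xi_j)-F(u)-\langle\xi_j,\nabla F\rangle\big]. \tag{7}
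$$

Here $\lambda_j$ and $\xi_j$ are evaluated at $v_{i(j)}$, and the summand is zero when that row is zero. For $F\in C_c^\infty$, the function $\mathcal LF$ is continuous and is $O(|u|^{-2})$ at infinity.

**Lemma 1.** *For any positive definite $H$ and any $h$, the martingale problem for (7) is well posed. The process has a unique invariant law $\mu=\mu_{H,h}$. Started at $u$, its law at time $s$ is within $C(1+|u|^2)\exp(-cs)$ of $\mu$ in total variation. On each bounded set, $\mu$ dominates a positive multiple of Lebesgue measure. Moreover, $\mu|u|^2<\infty$, and $\mu(\mathcal LF)=0$ for every $C^2$ function with bounded Hessian.*

*Proof.* Between jumps the process is a nondegenerate Gaussian diffusion with affine drift. The total jump rate $\lambda=\sum_j\lambda_j$ is locally bounded. Bounded perturbation and localization [18, Sections 4.6 and 4.10] give existence and uniqueness up to explosion. The inequality $\mathcal L|u|^2\le C-c|u|^2$ rules out explosion.

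Let $k(u,u')>0$ be the time-one density of the Gaussian diffusion. Paths without jumps contribute the density $k(u,u')\,\mathbb E\exp(-\int_0^1\lambda)$, where the expectation is over the Gaussian bridge from $u$ to $u'$. Since $\lambda$ is quadratic, Jensen's inequality bounds this below for bounded $u,u'$. Now (F3) gives ergodicity and the second moment, and invariance gives the lower bound on $\mu$.

The last claim follows by cutting $F$ off and using $|\mathcal LF|\le C(1+|u|^2)$. ∎

## 4 Theoretical Properties

A prime denotes the value after one step, and $\mathcal L_\alpha F=\alpha^{-1}\mathbb E[F'-F]$ is the discrete generator.

### 4.1 One-step estimates

The loss is quadratic in each block and invariant under rescaling. A step in mode $n$ therefore gives exactly

$$
e'=e+\ell+D,\qquad \ell=-\langle\nabla f,G\rangle,\qquad D=\tfrac\alpha2\big|G(Z^{(n)})^\intercal\big|^2\asymp\alpha|G|^2 .
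$$

By (4) and (5), on $\mathcal U_\epsilon$,

$$
|\ell|\le C\sqrt{eD},\qquad \mathbb E\ell=-|\nabla f|^2/N\le-c\alpha e,\qquad\mathbb ED\le C\alpha. \tag{8}
$$

In particular $e'\ge D/2-Ce$, so either $e'\ge y$ or the step has length $O(\sqrt\epsilon)$. It follows that $e'\ge0$ and that $\theta_t\in\mathcal U_\epsilon$ for all $t<\tau$.

**Lemma 2.** *For $q\ge1$ and $\eta>0$, on $\mathcal U_\epsilon$,*

$$
\mathcal L_\alpha\min(e,y)^q\le-ce^q+C_{q,\eta}+(1+\eta)\,\alpha^{-1}\mathbb E\min(D,y)^q .
$$

*Proof.* Take $K$ large. If $D\le Ke$, Taylor's formula and (8) give

$$
(e')^q\le e^q+qe^{q-1}\ell+C_Ke^{q-1}D .
$$

If $D>Ke$, then $|\ell|\le CD$, so the right side above is nonnegative once $C_K$ is large. In this case also $e'\le(1+C/\sqrt K)D$, and hence $\min(e',y)^q\le(1+\eta)\min(D,y)^q$. In both cases,

$$
\min(e',y)^q\le e^q+qe^{q-1}\ell+C_Ke^{q-1}D+(1+\eta)\min(D,y)^q.
$$

Take expectations, use (8), and absorb $e^{q-1}$ by Young's inequality. ∎

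Put $\delta=\sqrt\alpha(1+|u|)$, which is $O(\sqrt\epsilon)$ on $\mathcal U_\epsilon$. The fibers that are not ordinary have total probability $O(\delta^2)$. Let $j$ be simple and write $v=v_{i(j)}$. Let $\mathcal A_j$ be the event that the batch consists of one copy of $j$ and $b-1$ ordinary fibers. The definitions give

$$
\Pr(\mathcal A_j)=\alpha\lambda_j(v)(1+O(\delta)),\qquad-\sqrt\alpha\,G=\hat\xi_j(v)+O(\delta/|v|)\ \text{ on }\mathcal A_j . \tag{9}
$$

**Lemma 3.** *Let $F\in C_c^\infty(\mathcal V)$, and read $F(u')$ as zero after an exit. Then $\mathcal L_\alpha F-\mathcal LF\to0$ uniformly on $\mathcal U_\epsilon$ as $y\to\infty$.*

*Proof.* When $e$ is large, (8) shows that reaching the support of $F$ requires $D\ge ce$. This has probability $O(\alpha/e)$. Both generators are then small, so it suffices to treat bounded $u$.

Let $\mathcal A$ be the event that the whole batch is ordinary. On $\mathcal A$, the gradient $G$ is bounded and $u'-u=-\sqrt\alpha\,d\Psi(\theta)G+O(\alpha^{3/2})$. Fibers that use two or more null rows have $g_j=O(\alpha)$. Hence

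$$
\mathbb E[G;\mathcal A]=\frac1N\Big(\nabla f-\sum_{j\ \rm simple}g_j\Big)+O(\alpha)=\sqrt\alpha\Big(H(u-h)+\sum_{j\ \rm simple}\lambda_j\hat\xi_j\Big)+O(\alpha).
$$

Also $\mathbb E[(u'-u)(u'-u)^\intercal;\mathcal A]=\alpha\Sigma+O(\alpha^{3/2})$. By Taylor's formula, $\mathcal A$ contributes all the derivative terms of (7).

By (9), $\mathcal A_j$ contributes $\lambda_j[F(u+\xi_j)-F(u)]+o(1)$ uniformly on $|v_{i(j)}|\ge\eta$. On $|v_{i(j)}|<\eta$, both the contribution and this expression are $O(\eta^2)$. All other batches have total probability $O(\alpha^2)$. ∎

For a finite horizon $L$, define

$$
T=\mathbb E\min(\tau,L),\qquad P=\Pr(\tau\le L),\qquad\nu=\frac1T\,\mathbb E\sum_{t<\min(\tau,L)}\delta_{\theta_t}.
$$

Thus $\nu$ is the normalized occupation measure. We have $1-P\le T/L$ and $P/T=\nu(\Pr(e'\ge y))$. For bounded $F$, telescoping gives

$$
\alpha T\,\nu(\mathcal L_\alpha F)=\mathbb EF(\theta_{\min(\tau,L)})-F(\theta_0). \tag{10}
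$$

**Lemma 4.** *We have $yP\le C\alpha T$. If $y\to\infty$ and $\alpha L\to\infty$, then the law of $u$ under $\nu$ converges to $\mu$.*

*Proof.* By (8), $\mathcal L_\alpha\min(e,y)\le C-ce$. So (10) gives $yP\le C\alpha T$ and $\nu(e)\le C$, and the latter gives tightness. Further, $1\le\alpha T(C/y+1/(\alpha L))$, so $\alpha T\to\infty$. By (10) and Lemma 3, every limit point $\pi$ satisfies $\pi(\mathcal LF)=0$ for $F\in C_c^\infty$. Hence $\pi=\mu$ by (F1). ∎

### 4.2 Limit law of the error

We treat both of the step size rules analyzed in [6].

**Theorem 5 (Limit Law).**

*(i) For a constant step size, $\alpha^{-1/2}(\theta_t-\theta_*)\Rightarrow\mu_{H,h}$ whenever $\alpha\to0$, $\alpha t\to\infty$ and $\alpha^2t\to0$.*

*(ii) Let $\mathcal Y=0$ and $\alpha_t=\beta/(t+\gamma)$, where $H_\beta=H-I/(2\beta)$ is positive definite on $\mathcal V$. Take $\epsilon$ small, $\gamma$ large and any $\theta_0\in\mathcal U_{\epsilon/2}$. Then $\Pr(\tau=\infty)>0$, and conditionally on this event $\alpha_t^{-1/2}(\theta_t-\theta_*)\Rightarrow\mu_{H_\beta,0}$.*

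*Proof.* In (i), take $\epsilon=\epsilon_0$. In (ii), define $u_t$ and $e_t$ using $\alpha_t$. In both cases we claim that, for $t<\tau$,

$$
\mathbb E[e_{t+1}\mid\theta_t]\le(1-c\alpha_t)e_t+C\alpha_t. \tag{11}
$$

In (i) this is (8). In (ii), choose $\lambda$ strictly between $1/(2\beta)$ and the least eigenvalue of $H$ on $\mathcal V$. For small $\epsilon$ we have $|\nabla f|^2/N\ge2\lambda(f-f_*)$ on $\mathcal U_\epsilon$. Since $\alpha_t/\alpha_{t+1}=1+\alpha_t/\beta$, (11) follows. The same ratio adds $\langle u,\nabla F\rangle/(2\beta)$ to the generator in Lemma 3, which replaces $H$ by $H_\beta$.

By (11), $\mathbb E[e_t;t<\tau]\le C$. Optional stopping and (8) give

$$
\epsilon\Pr(\tau\le t)\le f(\theta_0)-f_*+C\sum_{k<t}\alpha_k^2.
$$

So $\Pr(\tau\le t)\to0$ in (i), and $\Pr(\tau<\infty)<1$ in (ii).

Fix $S>0$, and let $t'$ be the last index with $\sum_{t'\le k<t}\alpha_k\ge S$. Condition on $\tau>t'$. In (ii) this event differs from $\{\tau=\infty\}$ by a vanishing probability. The conditional second moment of $u_{t'}$ is bounded independently of $S$. By (11) and the maximal inequality, compact containment holds after $t'$. Now (F2) and Lemmas 1 and 3 show that every limit point of the law of $u_t$ is within $C\exp(-cS)$ of the stated invariant law. Let $S\to\infty$. ∎

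Without null rows, (7) has no jumps and $\mu$ is Gaussian. To study the other case we use potentials.

Let $\Gamma_i$ be the $R\times R$ diagonal block of $\Sigma$ that belongs to the null row $i$. It is positive definite. Let $\mathcal G_i$ be the fundamental solution of $\frac12\operatorname{tr}(\Gamma_i\nabla^2)$ on $\mathbb R^R$. For $\psi\in C_c^\infty(\mathbb R^R)$, put $\psi_\rho=\rho^{-R}\psi(\cdot/\rho)$ and $\phi_\rho=\mathcal G_i*\psi_\rho$. Since $\nabla\mathcal G_i$ is homogeneous of degree $1-R$,

$$
\tfrac12\operatorname{tr}(\Gamma_i\nabla^2\phi_\rho)=\psi_\rho,\qquad|\nabla^k\phi_\rho(v)|\le C(\rho+|v|)^{2-R-k}\quad(k=1,2,3). \tag{12}
$$

As $\rho\to0$, we have $\nabla\phi_\rho\to(\int\psi)\nabla\mathcal G_i$ locally uniformly away from the origin.

**Theorem 6 (Tail of the Limit).** *Let $H$ be positive definite on $\mathcal V$, and suppose there is a null row. Then $\mu(|u|>x)\ge cx^{-R-2}$ for large $x$. If all null rows lie in one mode, then*

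$$
\kappa_i=\mu\big\langle(H(u-h))_i,\nabla\mathcal G_i(v_i)\big\rangle\in(0,\infty)
$$

*is the density of $v_i$ at zero, in the sense that $\mu\psi_\rho(v_i)\to\kappa_i\int\psi$. In that case*

$$
\lim_{x\to\infty}x^{R+2}\mu(|u|>x)=\sum_{j\ \rm simple}\kappa_{i(j)}\int_{\mathbb R^R}\int_0^\infty\lambda_j(v)\,\mathbf 1\{|\exp(-sH)\xi_j(v)|>1\}\,ds\,dv\in(0,\infty).
$$

*Proof.* Suppose first that all null rows lie in mode $N$. Simple fibers then belong to other modes, so jumps do not move $v_i$. Applying $\mu(\mathcal LF)=0$ to $F=\phi_\rho(v_i)$ gives

$$
\mu\psi_\rho(v_i)=\mu\big\langle(H(u-h))_i,\nabla\phi_\rho(v_i)\big\rangle. \tag{13}
$$

Suppose that $\mu|v_i|^{-s}<\infty$ for all $i$ and some $0\le s<R$. This holds for $s=0$. Taylor's formula gives

$$
\mathcal L|u|^{s+2}\le C-c|u|^{s+2}+C\sum_i|v_i|^{-s}.
$$

Apply stationarity to smooth concave truncations of $|u|^{s+2}$. Fatou's lemma then gives $\mu|u|^{s+2}<\infty$.

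Let $\sigma=\min\{R-1,\,s(s+1)/(s+2)\}$, and take $\psi\ge\mathbf 1\{|v|\le1\}$. By (12), (13) and Hölder's inequality,

$$
\mu(|v_i|\le\rho)\le C\rho^{1+\sigma}\mu\big[(1+|u|)|v_i|^{-\sigma}\big]\le C\rho^{1+\sigma}.
$$

If $\sigma<R-1$, then $1+\sigma=s+2/(s+2)$, so we may increase $s$ by $1/(R+2)$ and repeat. After finitely many rounds,

$$
\mu(|v_i|\le\rho)\le C\rho^R,\qquad\mu|u|^p<\infty\ \text{ for all }p<R+2. \tag{14}
$$

Hence $(1+|u|)|v_i|^{1-R}$ is integrable, by Hölder's inequality with exponents $R+1$ and $(R+1)/R$. Dominated convergence in (13) gives $\mu\psi_\rho(v_i)\to\kappa_i\int\psi$. By (14) this extends to continuous $\psi$ of compact support. The lower bound on $\mu$ in Lemma 1 gives $\kappa_i>0$.

Now let $0\le\varphi\in C_c^\infty(\mathcal V)$ vanish on $|u|\le2r$, and set $F(u)=\int_0^\infty\varphi(\exp(-sH)u)\,ds$. This function and its derivatives are bounded. It vanishes on $|u|\le2r$, and $\langle Hu,\nabla F\rangle=\varphi$. Therefore $\mathcal L[F(\cdot/x)]+\varphi(u/x)$ is $O(1/x)$ everywhere, and it equals $\sum_j\lambda_jF((u+\xi_j)/x)$ on $|u|\le rx$. For $0<\eta\le r$, stationarity gives

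$$
\mu\varphi(u/x)=\sum_j\mu\big[\lambda_jF((u+\xi_j)/x);\,|u|\le\eta x\big]+O(1/x)\,\mu(|u|>\eta x). \tag{15}
$$

By (14), the last term is $o(x^{-R-2})$. Replacing $F((u+\xi_j)/x)$ by $F(\xi_j/x)$ costs $O(\eta x^{-R-2})$, because both vanish unless $|v_{i(j)}|\le C/x$. Dropping the restriction on $u$ then costs $o(x^{-R-2})$, because $\lambda_jF(\xi_j/x)\le Cx^{-2}$.

By homogeneity, $\lambda_j(v)F(\xi_j(v)/x)=x^{-2}\lambda_j(xv)F(\xi_j(xv))$. Consequently,

$$
x^{R+2}\mu\varphi(u/x)\to\sum_j\kappa_{i(j)}\int\lambda_jF(\xi_j)\,dv .
$$

The limiting measure is homogeneous, so it gives no mass to spheres. Summing over the shells $2^kx<|u|\le2^{k+1}x$ yields the stated limit. It is positive because some simple fiber has $x_j\ne0$.

Finally, (15) holds for any pattern of null rows. Choose $\varphi$ positive on a sphere, so that $F\ge c$ far from the origin. By Lemma 1, the set $\{|u|\le1,\ |v_{i(j)}|\le c/x\}$ contributes at least $cx^{-R-2}$ to the sum in (15). The other two terms of (15) are $O(\mu(|u|>\eta x))$. This proves the general lower bound. ∎

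### 4.3 Exit time

**Theorem 7 (Main Theorem).** *Suppose that there are null rows and that they all lie in one mode. Let*

$$
\Lambda=\sum_{j\ \rm simple}\kappa_{i(j)}\int_{\mathbb R^R}\lambda_j(v)\,\mathbf 1\{Q(\xi_j(v))>1\}\,dv\in(0,\infty).
$$

*As $\epsilon\to0$ and $\alpha/\epsilon\to0$, at any relative rate,*

$$
\mathbb E\tau_\epsilon\sim\Lambda^{-1}\epsilon^{1+R/2}\alpha^{-2-R/2},\qquad\tau_\epsilon/\mathbb E\tau_\epsilon\Rightarrow{\rm Exp}(1).
$$

*In particular, $\mathbb E\tau_\epsilon\asymp\alpha^{-2-R/2}$ as $\alpha\to0$ for every sufficiently small fixed $\epsilon$.*

*Proof.* Put $\rho_0=y^{-1/2}$, $t_*=y^{1+R/2}/\alpha$ and $q_0=2+R/2$. Take any sequence with $\epsilon\to0$ and $y\to\infty$, and any finite horizons with $\liminf L/t_*>0$. We shall prove that

$$
t_*P/T\to\Lambda. \tag{16}
$$

*Step 1: moments in terms of small balls.* Every fiber is ordinary or simple, and $|g_j/p_j|^2\le C/p_j$. Ordinary fibers have $p_j\ge c$, and simple ones have $p_j\asymp\alpha|v_{i(j)}|^2$. Thus

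$$
D\le C\max_l\frac\alpha{p_{j_l}},\qquad\alpha^{-1}\mathbb E\min(D,y)^q\le C+C\sum_i(\rho_0+|v_i|)^{2-2q}\quad(q\ge1). \tag{17}
$$

Lemma 2 and (10) give

$$
\frac{y^qP}{\alpha T}+c\,\nu(e^q)\le C_{q,\eta}+(1+\eta)\,\alpha^{-1}\nu\big(\mathbb E\min(D,y)^q\big). \tag{18}
$$

Let $m\ge1$ be the least number such that $\nu(|v_i|\le\rho)\le m\rho^R$ for all $i$ and all $\rho\ge\rho_0$. It is finite, since $m\le\rho_0^{-R}$. Integrating this bound shows that, for $\rho\ge\rho_0$,

$$
\nu\big[(\rho+|v_i|)^{-s}\big]\le\begin{cases}Cm^{s/R},&0\le s<R,\\ Cm\rho^{R-s},&s>R.\end{cases} \tag{19}
$$

Use (17) and (19) in (18), first with $q=(R+1)/2$ and then with $q=q_0$. We obtain

$$
\nu\big[(1+|u|)^{R+1}\big]\le Cm^{(R-1)/R},\qquad P\le CmT/t_*. \tag{20}
$$

*Step 2: small balls in terms of moments.* A null row $v=v_i$ changes only in steps of mode $N$, where every fiber is ordinary. This includes the exit step, since $v$ depends only on the normalized columns of $A^{(N)}$. Expanding $\Psi$ shows that the increment $\Delta=v'-v$ satisfies

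$$
|\Delta|\le C\sqrt\alpha,\qquad\mathbb E\Delta=\alpha\zeta,\qquad\mathbb E\Delta\Delta^\intercal=\alpha\Gamma_i+O\big(\alpha^{3/2}(1+|u|)\big).
$$

Here $|\zeta|\le C(1+|u|)$, and $\zeta\to-(H(u-h))_i$ uniformly for bounded $u$.

Let $\rho\ge\rho_0$, so that $\sqrt\alpha\le\sqrt\epsilon\,\rho$. Put $W_\rho=(1+|u|)(\rho+|v|)^{1-R}$. Taylor's formula and (12) give

$$
\big|\mathcal L_\alpha\phi_\rho-\psi_\rho-\langle\zeta,\nabla\phi_\rho\rangle\big|\le C\sqrt\epsilon\,\big[W_\rho+\rho(\rho+|v|)^{-R-1}\big].
$$

Up to and including time $\tau$, we have $|v|\le C\sqrt y$. On that ball, $\phi_\rho$ oscillates by at most $C\sqrt y\,\rho_0^{1-R}=Cy^{R/2}$. Set $B=y^{R/2}/(\alpha T)$. By (10) and (19),

$$
\big|\nu\psi_\rho+\nu\langle\zeta,\nabla\phi_\rho\rangle\big|\le CB+C\sqrt\epsilon\,(\nu W_\rho+m). \tag{21}
$$

Since $(R-1)(R+1)/R<R$, Hölder's inequality, (19) and (20) give

$$
\nu W_\rho\le Cm^{\frac{R-1}{R(R+1)}+\frac{R-1}R}=Cm^{1-\frac2{R(R+1)}}. \tag{22}
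$$

Take $\psi\ge\mathbf 1\{|v|\le1\}$ in (21) and maximize over $i$ and $\rho$. This yields

$$
m\le1+CB+Cm^{1-\frac2{R(R+1)}}+C\sqrt\epsilon\,m .
$$

The exponent is less than one and $\epsilon$ is small, so $m\le C(1+B)$. Now (20) gives $P\le CT/t_*+C/y$. Together with $1-P\le T/L$, this forces $\liminf T/t_*>0$. Hence $B\to0$ and $m$ is bounded.

*Step 3: a local limit theorem.* The inequality $(R-1)(R+1)/R<R$ is strict. So the argument for (22) also bounds a moment of $W_{\rho_0}$ of order greater than one. Hence $\langle\zeta,\nabla\phi_{\rho_0}\rangle$ is uniformly integrable.

This function converges locally uniformly on $\{v_i\ne0\}$, which has full $\mu$-measure by (14). Lemma 4, (21) and the formula for $\kappa_i$ therefore give

$$
\rho_0^{-R}\,\nu\big[\psi(v_i/\rho_0)\big]\to\kappa_i\int\psi. \tag{23}
$$

Since $m$ is bounded, approximation extends (23) to every continuous $\psi$ that is $O((1+|v|)^{-R-1})$.

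*Step 4: the rate of large steps.* Let $\chi$ be continuous with $0\le\chi(s)\le C\min(s,1)^{q_0}$. We claim that

$$
t_*\,\nu\big(\mathbb E\chi(D/y)\big)\to\sum_{j\ \rm simple}\kappa_{i(j)}\int\psi^j,\qquad\psi^j=\lambda_j\,\chi(Q(\xi_j)). \tag{24}
$$

Fix $K>1$, and call a simple fiber *central* if $1/K\le|v_{i(j)}|/\rho_0\le K$. We split the batches into three classes.

* For batches with no central fiber, use $\chi(D/y)\le C\sum_l\min(\alpha/(yp_{j_l}),1)^{q_0}$, which follows from (17). Ordinary fibers contribute $O(t_*(\alpha/y)^{q_0})=o(1)$ to (24). Simple fibers contribute $O(K^{-2})$, because $m$ is bounded.
* Batches with a central fiber and a second draw that is not ordinary have probability at most $C\epsilon\sum_{j\ \rm central}p_j$. They contribute $O_K(\epsilon)$.
* The remaining batches form the events $\mathcal A_j$ with $j$ central. At $\theta_*$ we have $Q(\xi_j)=Q(\hat\xi_j)=\frac12|\hat\xi_j(Z^{(n)})^\intercal|^2$. So (9) gives $D/y=Q(\xi_j(v_{i(j)}/\rho_0))+O_K(\sqrt\epsilon)$. The contribution of $\mathcal A_j$ is therefore $\rho_0^{-R}\nu[\psi^j(v_{i(j)}/\rho_0)]+O(K^{-2})+o(1)$.

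The function $\psi^j$ is continuous and is $O((1+|v|)^{-R-2})$. Apply (23) and let $K\to\infty$ to get (24).

*Step 5: proof of (16).* Multiply (18) by $\alpha t_*y^{-q}$ with $q\ge q_0$, and use (24). This gives

$$
\limsup\frac{t_*P}T\le(1+\eta)\sum_j\kappa_{i(j)}\int\lambda_j\min(Q(\xi_j),1)^q\,dv .
$$

The set $\{Q(\xi_j)=1\}$ has Lebesgue measure zero, by homogeneity. Letting $q\to\infty$ and $\eta\to0$ gives the upper bound $\Lambda$.

For the lower bound, fix $r>1$ and a continuous $\chi$ with $\mathbf 1_{[r^2,\infty)}\le\chi\le\mathbf 1_{[r,\infty)}$. By (8), there is $\eta>0$ such that $e\le\eta y$ and $D\ge ry$ together imply $e'\ge y$. At every state, $\Pr(D\ge y)\le C\alpha/y$. Hence

$$
P/T\ge\nu\big(\mathbb E\chi(D/y)\big)-(C\alpha/y)\,\nu(e>\eta y).
$$

By (20), the last term multiplied by $t_*$ is $O(y^{-1/2})$. Apply (24) and let $r\downarrow1$. This proves (16).

*Step 6: conclusion.* The horizons in (16) may be arbitrarily large. So $\mathbb E\tau$ is eventually finite, and $\mathbb E\tau\sim t_*/\Lambda$.

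Now take $L=\lceil st_*/\Lambda\rceil$ with $s>0$. By (16), any subsequential limit $F$ of the distribution functions of $\Lambda\tau/t_*$ satisfies $F(s)=\int_0^s(1-F)$ at its continuity points. Hence $F(s)=1-\exp(-s)$. ∎

**Remark 1.** The exponent is the same for all four sampling strategies and for every fixed batch size. Computing exact leverage scores therefore changes only the constant $\Lambda$.

**Theorem 8.** *Fix a sufficiently small $\epsilon$. The following hold for all small $\alpha$.*

*(i) If some fiber with $x_j\ne0$ uses exactly two null rows, then $c\epsilon\alpha^{-2}\le\mathbb E\tau\le C\alpha^{-2}$.*

*(ii) For any sampling rule under which $\mathbb EG=\nabla f/N$ and $|G|\le C$ on $\mathcal U_\epsilon$, we have $\mathbb E\tau\ge\exp(c\epsilon/\alpha)$.*

*Proof.* (i) The lower bound follows from Lemma 4 by letting $L\to\infty$.

Let $O\subset\mathcal V$ be the open set where all entries of the two null rows lie in $(1,2)$. On $O$ we have $|z_j|\asymp\alpha$, and $p_j\asymp\alpha^2$ by (2). With probability at least $c\alpha^2$, the batch consists of $j$ and $b-1$ ordinary fibers. Then $|\alpha G|\ge c$, which forces an exit when $\epsilon$ is small. Hence $1\ge P\ge c\alpha^2T\,\nu(O)$. By Lemmas 1 and 4, $\nu(O)\ge c$ for small $\alpha$, uniformly in $L\ge\alpha^{-2}$. Let $L\to\infty$.

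(ii) The estimates (8) remain valid, and now $|e'-e|\le C\sqrt{\alpha e}+C\alpha\le1$. For a small constant $s>0$,

$$
\mathcal L_\alpha\exp(se)\le\exp(se)\big[s(C-ce)+Cs^2(1+e)\big]\le C .
$$

By (10), $P\exp(sy)\le1+C\alpha T$. Let $L\to\infty$. ∎

**Remark 2.** Part (ii) covers uniform sampling, and it covers the four strategies when there is no null row. It also covers the variance-optimal probabilities $p_j\propto|g_j|$ of [6]. So the practical strategies differ from the optimal one by more than a factor in the variance.

### 4.4 Nonnegative factors

Without constraints, null rows occur only on a thin set of tensors, and the results above cover its $O(\sqrt\alpha)$-neighborhood. The nonnegativity constraint, which is tested in [5, 6], makes null rows stable under perturbation. Consider the iteration $\theta_{t+1}=\mathcal B([\theta_t-\alpha G]_+)$ with $\mathcal Y=0$ and $\theta_0=\theta_*$.

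**Theorem 9.** *Let $\theta_*\ge0$ be balanced, with factors of full column rank. Assume the following.*

* *The partial derivatives of $f$ vanish at the positive entries of $\theta_*$ and are positive at its zero entries.*
* *The Hessian is positive definite on the vectors of $\mathcal V$ that vanish at the zero entries.*
* *Row $i$ of some factor $A^{(k)}$ is zero, and some mode-$k$ fiber has $z_j(\theta_*)\ne0$ and $x_j(i)>0$.*

*Then, for small fixed $\epsilon$ and all small $\alpha$,*

$$
c\epsilon^2\alpha^{-2}\le\mathbb E\tau\le C\alpha^{-2}.
$$

*For a sampling rule as in Theorem 8(ii), we have instead $\mathbb E\tau\ge\exp(c\epsilon^2/\alpha)$. The tensors that possess such a point form an open set, which is nonempty if all $I_n>R$.*

*Proof.* Write $\theta-\theta_*=(d,a)$, where $a\ge0$ collects the coordinates at the zero entries. At nearby balanced points, $f-f_*\asymp|a|+|d|^2$. A feasible step $\Delta$ in one block, taken from the nonnegative part of $\mathcal U_\epsilon$, raises $f$ by at least $c|\Delta|^2-C\sqrt\epsilon|\Delta|-C\epsilon$. So any step longer than $C\sqrt\epsilon$ causes an exit.

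The function $\Phi=|\Psi|^2$ is even in each coordinate $a_l$ and has Hessian $2\Pi$ at $\theta_*$. Hence $\partial\Phi/\partial a_l=(2+o(1))a_l$. At balanced points we also have $\nabla_d\Phi=2d+O(|d|^2+|a|^2)$. The first two hypotheses then give

$$
\langle\nabla\Phi,\nabla f\rangle\ge c(|a|+|d|^2).
$$

The projection moves each coordinate by at most $\alpha|G|$. It moves $a_l$ only if $a_l\le\alpha|G|$, and it moves a coordinate of $d$ only if $\alpha|G|\ge c$. Cap $\Phi$ at a small constant, and give it that value away from $\theta_*$. Then

$$
\Phi'\le\Phi-\alpha\langle\nabla\Phi,G\rangle+C\alpha^2|G|^2. \tag{25}
$$

At an exit, $\Phi\ge c\epsilon^2$. So (4) and (10) give

$$
c\epsilon^2P+c\alpha T\,\nu|a|\le C\alpha^2T .
$$

This proves the lower bound. It also shows that $\nu(|a|\le K\alpha)\ge1/2$ for some $K$ independent of $\epsilon$.

Start from a state with $|a|\le K\alpha$, and choose $r$ with $z_j(r)>0$ at $\theta_*$. With probability at least $c$, the batch consists of $b$ copies of $j$. After this step, row $i$ has norm at most $C\alpha$, and its $r$-th entry is at least $c\alpha$.

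Let $j'$ be a fiber of another mode through the tensor entry $x_j(i)$. We now have $z_{j'}(r)\ge c\alpha$, and $p_{j'}\asymp\alpha^2$ by (2). With probability at least $c\alpha^2$, the next batch consists of $j'$ and $b-1$ fibers whose probabilities are bounded below. This step raises one entry of $\theta$ by at least $c$, which forces an exit. Hence

$$
c\alpha^2T\le\sum_t\Pr(t<\tau\le t+2)\le2,
$$

and the upper bound follows.

If $G$ is bounded, apply the proof of Theorem 8(ii) to $\Phi/\alpha$, using (25) and $|\nabla\Phi|^2\le C\Phi$.

Openness follows from the implicit function theorem on the face $\{a=0\}$. For an example, choose $\theta_*$ with full-rank factors, one zero row and all other entries positive. Add to $[\![\theta_*]\!]$ a tensor supported on the slice of that row, with one small positive entry and all other entries of the slice equal to $-1$. On the face, $f$ is an exact-fit loss plus a constant. Its Hessian has kernel $\mathcal K$, as shown at the start of the proof of Proposition 11. ∎

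### 4.5 A safeguard

Mixing with the uniform distribution is a standard precaution [20, 21]. It is usually regarded as a trade of some variance for safety. With null rows, a small admixture improves both.

**Theorem 10.** *Replace $p_j$ by $(1-\omega)p_j+\omega/\prod_{k\ne n}I_k$, with $0<\omega\le1$. Then $\mathbb E\tau\ge\exp(c_\omega\epsilon/\alpha)$ for small fixed $\epsilon$ and small $\alpha$. Theorem 5(i) holds with a Gaussian limit $\mu^\omega$. If there is a null row, then*

$$
\lim_{\omega\downarrow0}\mu^\omega Q(u-h)=\frac N4\operatorname{tr}\Sigma<\frac N4\Big(\operatorname{tr}\Sigma+\sum_{j\ \rm simple}\mu\big(\lambda_j|\xi_j|^2\big)\Big)=\mu Q(u-h).
$$

*Proof.* The new probabilities are smooth and bounded below, so Theorem 8(ii) applies. In the proof of Lemma 3, every fiber can now be treated as ordinary. The limit generator thus has no jumps, and its invariant law is Gaussian. Its diffusion matrix tends to $\Sigma$ as $\omega\downarrow0$, because $g_j(\theta_*)=0$ whenever $j$ uses a null row.

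Both equalities follow by applying stationarity to $|u-h|^2$. The inequality is strict because some simple fiber has $x_j\ne0$. ∎

## 5 Examples

We first show that Assumption 1 is generic for a given pattern of null rows.

**Proposition 11.** *Prescribe the null rows, and let $I_k'$ be the number of other rows in mode $k$. Suppose that $\prod_{k\ne n}\lfloor I'_k/(R+1)\rfloor\ge I_n$ for every $n$. Let $\theta_*$ be a generic balanced point with this pattern. Let $\mathcal E$ be a generic tensor orthogonal to the range of the Jacobian of $[\![\cdot]\!]$ at $\theta_*$. Then Assumption 1 holds for $\mathcal X=[\![\theta_*]\!]+\sigma\mathcal E$ for all small $\sigma\ne0$. If two modes contain null rows, Theorem 8(i) applies.*

*Proof.* For full-rank factors, the Jacobian has kernel $\mathcal K$. To see this, change bases so that the columns of each factor are coordinate vectors. Consider the entry of the derivative with index $i\ne r$ in mode $k$ and index $r$ elsewhere. Since $N\ge3$, it equals $\dot A^{(k)}(i,r)$. The entry $(r,\dots,r)$ equals $\sum_k\dot A^{(k)}(r,r)$. This identifies the kernel and gives (a) for small $\sigma$. Condition (b) is generic.

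For (c), it suffices that the $g_j$ span each block $n$. This is a Zariski open condition on $\mathcal E$, so one example for each $n$ is enough.

Choose $I_n$ disjoint boxes $\prod_{k\ne n}S_{i,k}$, where each $S_{i,k}$ consists of $R+1$ rows that are not null. By genericity there is a vector $c_{i,k}$, with support exactly $S_{i,k}$, that is orthogonal to the columns of $A^{(k)}$. Let the $i$-th mode-$n$ slice of $\mathcal E$ be the outer product of the $c_{i,k}$. As $N-1\ge2$, this tensor is orthogonal to the range of the Jacobian. On box $i$, each $g_j$ is a nonzero multiple of $\mathbf e_iz_j^\intercal$, and these $z_j$ span $\mathbb R^R$. This proves (c).

Finally, a coordinate tensor with exactly two null indices is orthogonal to the range of the Jacobian. So the corresponding entry of a generic $\mathcal E$ is nonzero, and the fiber through it in a third mode uses exactly two null rows. ∎

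In small cases $\Lambda$ can be computed in closed form. Let $a,\bar a=(1,\pm1)/\sqrt2$ and $d,\bar d=(1,\pm1,0)/\sqrt2$. For small $\sigma>0$, consider the $2\times2\times3$ tensor

$$
\mathcal X=a\circ a\circ d+\sigma\big[\bar a\circ\bar a\circ(d+\mathbf e_3)+\bar a\circ a\circ\bar d+a\circ\bar a\circ\bar d\big].
$$

Take $R=1$, $\mathcal Y=0$ and $\theta_*=(a,a,d)$. The residual is orthogonal to the range of the Jacobian. The $g_j$ span the first two blocks and the directions $d+\mathbf e_3$ and $\bar d$ in the third. Hence Assumption 1 holds.

The Hessian does not couple the null row to the other coordinates. In the limit, $v$ is therefore an Ornstein-Uhlenbeck process with rate $1/3$ and $\Gamma=\sigma^2/(3b)$, which gives $\kappa=\sqrt{b/\pi}/\sigma$. There are four simple fibers, each with $\lambda_j=bv^2/6$ and $Q(\xi_j)=\sigma^2/(2b^2v^2)$. Theorem 7 now reads

$$
\mathbb E\tau_\epsilon\sim\frac{9\sqrt{2\pi}}{2\sigma^2}\,(b\epsilon)^{3/2}\,\alpha^{-5/2}.
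$$

For uniform sampling on the same tensor, $\mathbb E\tau_\epsilon\ge\exp(c\epsilon/\alpha)$.

## 6 Concluding Remarks

Computing sampling probabilities from the current factors can change both the limit law and the exit time of block-randomized SGD, even though the gradient variance stays bounded. When the null rows lie in one mode, the target rank determines both exponents. A fixed uniform admixture restores Gaussian fluctuations and exponentially long exit times.

Our results are local and are asymptotic in the step size for fixed tensor dimensions. They describe the first rise of the loss, and not whether the iterate later returns. The adaptive method `AdawsCPD` of [6] caps the length of each step and is not covered. It would be interesting to determine how that cap acts on the rare large gradients found here.
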